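# Coordinating Markets with Few Price Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sale of $m$ resources with fixed inventories to $T$ privately informed buyers, drawn independently from finitely many types with known valuations over bundles. Kerimov and Qian (2026) obtain constant regret against the hindsight first-best for single-minded buyers and a known type distribution. Their mechanism recomputes prices in every period and supplements them with lotteries and payment adjustments.

We show that ordinary item prices achieve constant regret for arbitrary valuations, even when the type distribution is unknown and only sales are observed. Our mechanism changes its prices at most $m\log_2\ln T+O(\log^*T)$ times. Both terms are needed in the worst case. In a matching market whose buyers break ties by a fixed priority, constant regret under unknown demand requires $m\log_2\ln T+\log^*T-O(1)$ changes in expectation. With known demand, the worst-case number is $m\log_2\ln T\pm O(1)$. The constants may depend on the valuations and the smallest type probability, but not on the horizon or the inventory.

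## 1 Introduction

A planner who allocates a fixed stock through posted prices works with little information. She sees what each buyer takes, but not why. She may not know how common the different kinds of buyer are. She may also be unable to reprice often, because each change has to be computed, announced, and accepted by customers.

We ask how much welfare these restrictions cost. The planner has $m$ resources and faces $T$ buyers drawn from a finite list of types. Her *regret* is the expected welfare she loses relative to the best allocation in hindsight. Regret is *constant* if it is bounded independently of $T$ and of the initial inventory.

### 1.1 The repricing gap

Constant regret is attainable when each buyer's type is visible (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Standard bid prices do not need to see types, but they can lose order $\sqrt T$ (Jasin and Kumar 2013).

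Kerimov and Qian (2026) recover constant regret under private types with their Perturbed Posted Price mechanism, `PPP`. Their main theorem covers single-minded buyers, and they outline an extension to matching. `PPP` needs the type distribution, offers lotteries with a payment adjustment, and may change its prices in every period. They leave unknown demand as an open direction.

Mechanisms that reprice rarely have weaker guarantees. In price-based revenue management, Simchi-Levi, Xu, and Zhao (2019) obtain regret $\tilde O(\sqrt T)$ with $m$ changes when demand is known, and with $O(\log\log T)$ changes when it is not.

### 1.2 Why prices must keep changing

Take one resource with $T/2$ units and three equally likely values, $0$, $1$, and $2$. At the market-clearing price $1$, the middle type is indifferent. This is easy to work around: post $3/2$ for half of the horizon and $1/2$ for the other half. Two other difficulties remain.

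The first arises near the end. Demand over the last $t$ periods fluctuates by about $\sqrt t$. The planner must correct this error in the last $\sqrt t$ or so periods, then correct the error of that correction, and so on. There are about $\log_2\ln T$ such scales.

The second arises at the start. The price $3/2$ does not distinguish value $0$ from value $1$, and the price $1/2$ does not distinguish value $1$ from value $2$. Sales at either price alone therefore cannot confirm that it is a good price. After $k$ buyers the planner can still be wrong with probability $e^{-O(k)}$, so she cannot hold a price for more than $e^{O(k)}$ further periods. This gives about $\log^*T$ more scales. We ask:

> *How many price changes does constant regret require, when the planner posts only item prices and observes only sales?*

### 1.3 Mechanism and contributions

Our mechanism, *Lazy Posted Price* (`LPP`), divides the remaining time among at most $m+1$ price vectors at which no buyer is indifferent. It compares with the main theorem of Kerimov and Qian as follows.

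| | `PPP` | `LPP` (Theorem 1) |
|---|---|---|
| Valuations | single-minded | arbitrary |
| Menu | prices, lotteries, adjustment | item prices |
| Type distribution | known | unknown |
| Price changes | up to $T-1$ | $m\log_2\ln T+O(\log^*T)$ |
| Regret | constant | constant |

Two ideas give the count. First, the price that contributes most to the estimation error of the current plan is safe to post once its own demand is roughly known. This lets learning proceed in blocks of tower-like length at constant total loss. Second, the last price of one selling phase can be pivoted into the plan for the next, so each square root of the horizon costs $m$ changes rather than $m+1$.

Theorem 2 shows that the leading term, including its coefficient, and the order of the second term are optimal in the worst case. It uses a matching market with fixed-priority tie-breaking. With known demand the $\log^*T$ term disappears (Proposition 3). The coefficient $m$ cannot be lowered even for single-minded buyers (Proposition 4).

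Our regret constant under unknown demand is large: the bound is exponential in a polynomial of $1/p_{\min}$, where $p_{\min}$ is the smallest type probability. Under known demand it is quadratic in $1/p_{\min}$ up to logarithms, as it is for `PPP`. We make no claim about running time.

### 1.4 Other related work

**Infrequent re-solving.** Doubly exponential re-solving schedules that ignore small LP variables appear in Bumpensanti and Wang (2020), following Reiman and Wang (2008) and Jasin and Kumar (2012). Our selling phases use this idea. With unknown arrival probabilities, Li, Wang, and Zhang (2024) obtain constant regret with $O(\log\log T)$ LP solves, and Li and Zhang (2026) do so with none. These policies observe each request's type, and they economize on computation rather than on price changes. Our accounting of regret follows the compensated coupling of Vera and Banerjee (2021). Like them and Kerimov and Qian, we use the stability theorem of Mangasarian and Shiau (1987).

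**Limited price changes.** Dividing time among prices goes back to Gallego and van Ryzin (1994). Our planning LP is a version of the choice-based LP (Liu and van Ryzin 2008). Simchi-Levi, Xu, and Zhao (2019) run a basic solution of such an LP block by block and show that fewer blocks cause linear regret. Cheung, Simchi-Levi, and Wang (2017) find iterated-logarithm regret for demand learning with few price changes, finitely many demand hypotheses, and no inventory. Our exponentially growing learning blocks, and the change of measure behind the $\log^*T$ lower bound, follow their pattern.

**Prices and choice.** Hsu et al. (2016) study the failure of Walrasian prices to coordinate indifferent buyers, and Cohen-Addad et al. (2016) use dynamic prices to overcome it. Vera, Banerjee, and Gurvich (2021) obtain constant regret in pricing problems by re-solving in every period. Li, Wang, and Zhang (2026) obtain constant regret against the optimal online policy for assortments under a known logit model, with the offer updated in every period.

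**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The number $\log^*T$ counts how many times $\ln$ must be applied to $T$ to reach a value at most $1$.

## 2 Model

We keep the conventions of Kerimov and Qian. There are $T\ge3$ periods, numbered $T,T-1,\dots,1$. The *window* $(t',t]$ consists of periods $t,\dots,t'+1$.

### 2.1 Model primitives

**Resources.** The inventory at the start of period $t$ is $\mathbf b_t\in\mathbb Z_+^m$, with $\mathbf b_T=\mathbf b$. It is never replenished. A bundle is identified with the vector of resources it consumes. The bundles form a finite set $\mathcal S\subset\mathbb Z_+^m$ containing $\mathbf 0$ and at least one other vector. Let $d=\max_{S\in\mathcal S}\|S\|_1$.

**Buyers.** The buyer in period $t$ has a private type $j_t\in[n]$, drawn independently from $\mathbf p$, where $p_{\min}=\min_jp_j>0$. Type $j$ has quasilinear utility and a valuation $v_j:\mathcal S\to\mathbb R_+\cup\{-\infty\}$ with $v_j(\mathbf 0)=0$. Let $v_{\max}$ be the largest value.

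### 2.2 Posted-price mechanisms

**Definition 1.** A *posted-price mechanism* announces a vector $\boldsymbol\lambda_t\in\mathbb R_+^m$ in each period. The buyer takes a bundle $S_t\le\mathbf b_t$ that maximizes $v_{j_t}(S)-\boldsymbol\lambda_t^\top S$. The prices may depend on $T$, $\mathbf b$, the valuations, past sales, and internal randomness. A *price change* is a period $t<T$ with $\boldsymbol\lambda_t\ne\boldsymbol\lambda_{t+1}$.

Unless stated otherwise, the planner knows neither $\mathbf p$ nor $p_{\min}$. Our upper bounds allow any tie-breaking that does not depend on future arrivals.

### 2.3 Optimality criterion

Let $\mathrm{SW}=\sum_tv_{j_t}(S_t)$. Let $\mathrm{SW}^{\mathrm{FB}}$ be the largest welfare of any allocation of $\mathbf b$ to the realized buyers. Regret is $\mathrm{Reg}=\mathbb E[\mathrm{SW}^{\mathrm{FB}}-\mathrm{SW}]$.

### 2.4 Examples

In *online packing*, each type is single-minded: only one nonzero bundle has a value other than $-\infty$. In *online matching*, the nonzero bundles are the unit vectors. The model also allows any mixture of substitutes and complements.

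## 3 Lazy Posted Price

### 3.1 Intuition from the fluid problem

For $\mathbf b\in\mathbb R_+^m$ and $\mathbf u\in\mathbb R_+^n$, the fluid problem is
$$
F(\mathbf b,\mathbf u)=\max_{\mathbf x\ge0}\Big\{\sum_{j,S}v_j(S)x_{jS}\ :\ \sum_{j,S}x_{jS}S\le\mathbf b,\quad\sum_Sx_{jS}=u_j\ \ \forall j\Big\},\tag{1}
$$
where pairs with value $-\infty$ are omitted. By duality,
$$
F(\mathbf b,\mathbf u)=\min_{\boldsymbol\lambda\ge0}\Big\{\boldsymbol\lambda^\top\mathbf b+\sum_ju_j\max_{S\in\mathcal S}\big(v_j(S)-\boldsymbol\lambda^\top S\big)\Big\}.\tag{2}
$$
We call the minimizers *clearing prices*. By complementary slackness, a feasible $\mathbf x$ and a vector $\boldsymbol\lambda\ge0$ are both optimal exactly when $\mathbf x$ uses only utility-maximizing bundles and exhausts every resource with a positive price.

We use Theorem 2.4 of Mangasarian and Shiau (1987) in the following form. There is a constant $\kappa$, depending only on the constraint matrix of (1), such that for every optimizer $\mathbf x$ of $F(\mathbf b,\mathbf u)$ and all $(\mathbf b',\mathbf u')\ge0$, some optimizer $\mathbf x'$ of $F(\mathbf b',\mathbf u')$ satisfies
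$$
\|\mathbf x-\mathbf x'\|_\infty\le\kappa\big(\|\mathbf b-\mathbf b'\|_1+\|\mathbf u-\mathbf u'\|_1\big).\tag{3}
$$

A price vector is *tie-free* if every type $j$ has a unique utility-maximizing bundle $c_j$ in $\mathcal S$. We call $c=(c_1,\dots,c_n)$ its *profile*. Let $\mathcal C$ be the set of profiles and $N=|\mathcal C|$. Fix one tie-free price vector for each profile; to *post* $c$ is to post that vector. A profile is *consistent* with $\boldsymbol\lambda$ if each $c_j$ maximizes the utility of type $j$ at $\boldsymbol\lambda$.

For a distribution $\mathbf q$, let $\mathbf D_c(\mathbf q)=\sum_jq_jc_j$ and $W_c(\mathbf q)=\sum_jq_jv_j(c_j)$. A *plan* for $(\mathbf b,t,\mathbf q)$ is a feasible solution of
$$
\max_{\boldsymbol\tau\ge0}\Big\{\sum_c\tau_cW_c(\mathbf q)\ :\ \sum_c\tau_c\mathbf D_c(\mathbf q)\le\mathbf b,\quad\sum_c\tau_c=t\Big\}.\tag{4}
$$
Plans exist, because nobody buys at high enough prices. A vertex of (4) has at most $m+1$ positive entries. The next lemma shows that dividing time among tie-free prices can replace randomization by indifferent buyers.

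**Lemma 1 (Time sharing).** *Let $\mathbf q$ have positive entries. The value of (4) is $F(\mathbf b,t\mathbf q)$. If $\boldsymbol\tau$ is an optimal plan and $\boldsymbol\lambda$ is a clearing price of $F(\mathbf b,t\mathbf q)$, then every $c$ with $\tau_c>0$ is consistent with $\boldsymbol\lambda$, and $\boldsymbol\lambda^\top\big(\mathbf b-\sum_c\tau_c\mathbf D_c(\mathbf q)\big)=0$.*

*Proof of Lemma 1.* Ties occur only on finitely many hyperplanes. Hence every $\boldsymbol\lambda\ge0$ is a limit of tie-free prices with a common profile, and that profile is consistent with $\boldsymbol\lambda$. It follows that
$$
\max_c\big(W_c(\mathbf q)-\boldsymbol\lambda^\top\mathbf D_c(\mathbf q)\big)=\sum_jq_j\max_S\big(v_j(S)-\boldsymbol\lambda^\top S\big).
$$
So the dual of (4) is (2) with $\mathbf u=t\mathbf q$. An optimal plan therefore gives the optimizer $x_{jS}=q_j\sum_{c:c_j=S}\tau_c$ of (1). Complementary slackness and $q_j>0$ give the rest. $\square$

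### 3.2 The Lazy Posted Price mechanism

A profile $c$ is *in stock* in period $t$ if $c_j\le\mathbf b_t$ for all $j$. If $c$ is posted while in stock, the bundle sold is $c_{j_t}$, and we call it a *sample* of $c$. Let $k_c$ be the number of samples of $c$ so far, and let $\hat{\mathbf D}_c$ be their average, with $\hat{\mathbf D}_c=\mathbf 0$ if $k_c=0$. The *incumbent* is the most recently posted profile.

Define
$$
\varphi(x)=\sqrt{x+8}\,\ln(x+8),\qquad\varepsilon(x)=\frac{\varphi(x)}{x+8}.
$$
On $x\ge0$, the function $\varphi$ increases, while $\varepsilon$ decreases and lies below $1$. Let $a=3(m+1)$. Fix $t_0\ge\max\{64,n^2\}$, depending only on $m$ and $n$, such that for all $t\ge t_0$,
$$
a\,t^{3/4}\ln^2t\le t^{4/5}\qquad\text{and}\qquad t/\ln^4t\ge e\,(16a)^2.\tag{5}
$$

---

**Mechanism 1** (`LPP`). While $t>t_0$ periods remain, perform the following *step*.

1. **Estimate.** Among distributions with all $q_j\ge t^{-1/2}$, choose $\mathbf q$ to minimize $\max_c\|\mathbf D_c(\mathbf q)-\hat{\mathbf D}_c\|_1/\varepsilon(k_c)$.
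2. **Plan.** Choose an optimal vertex $\boldsymbol\tau$ of (4) for $(\mathbf b_t,t,\mathbf q)$. If some optimal vertex gives the incumbent positive time, choose such a vertex. Let $c^*$ maximize $\tau_c\,\varepsilon(k_c)$, and set $R=\max\{\tau_{c^*}\varepsilon(k_{c^*}),\varphi(t)\}$.
3. **Learn**, if $R>\varphi(t)$ and $k_{c^*}<\sqrt t$. Post $c^*$ for $\min\{\lceil\exp(k_{c^*}^{1/4})\rceil,\lceil\sqrt t\,\rceil\}$ periods.
4. **Sell**, otherwise. Set $s=R\ln t$ and $t'=\lceil(m+1)(s+1)\rceil$. Choose integers $0\le\ell_c\le(\tau_c-s)_+$ with sum $t-t'$. Post each $c$ for one block of $\ell_c$ periods, with the incumbent first. However, if the previous step was also a selling step and this schedule needs $m+1$ changes, *halt* instead.

After halting or leaving the loop, keep the current price to the end. If $T\le t_0$, post any fixed price.

---

The selling step is well defined. In it, either $R=\varphi(t)\le2\sqrt t\ln t$, or $k_{c^*}\ge\sqrt t$ and $R\le t\,\varepsilon(\sqrt t)\le t^{3/4}\ln t$. In both cases (5) gives
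$$
t'\le t^{4/5}.\tag{6}
$$
The durations exist because $\sum_c\lfloor(\tau_c-s)_+\rfloor\ge t-(m+1)(s+1)\ge t-t'$.

**Theorem 1 (Constant regret with few price changes).** *Fix finitely many types with arbitrary known valuations. For every type distribution with $p_{\min}>0$, every horizon, and every initial inventory, `LPP` has the following properties.*

*(a) On every sample path, the number of price changes is at most*
$$
m\log_2\ln T+2N\log^*T+O(mN),
$$
*where the implied constant is absolute and $N$ depends only on the bundles and valuations.*

*(b) Its regret is at most a constant that depends only on the bundles, the valuations, and $p_{\min}$.*

### 3.3 Analysis

We begin by counting price changes, which needs no probability. We then collect all the randomness into one variable and bound regret path by path.

**Proposition 1 (Number of steps).** *`LPP` takes at most $\log^*T+O(1)$ learning steps on each profile, and at most $\log_2\ln T+1+4N$ selling steps. A learning step on $c$ during which $c$ goes out of stock is the last learning step on $c$.*

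*Proof of Proposition 1.* Suppose $c$ is out of stock at time $t$, so that $(c_j)_i>b_{i,t}$ for some $i$ and $j$. Every plan satisfies $\tau_cq_j(c_j)_i\le b_{i,t}$, and hence $\tau_c<1/q_j\le\sqrt t<\varphi(t)$. So $c$ is not chosen for learning. Inventory never increases, which proves the last claim.

A learning step that collects $\lceil\sqrt t\,\rceil$ samples is also the last on its profile. Every other learning step raises $k_c$ by at least $\exp(k_c^{1/4})\ge1$. After an absolute number of such steps, $y=k_c^{1/4}/8$ is at least $\ln8$. From then on, each step raises $y$ to at least $e^{2y}/8\ge e^y$. Since $y\le T$, there are at most $\log^*T+O(1)$ steps on $c$.

Call a selling step *fast* if $R=\varphi(t)$ and *slow* otherwise. In a slow step, $k_{c^*}\ge\sqrt t$. Also $k_{c^*}<t$, since otherwise $\tau_{c^*}\varepsilon(k_{c^*})\le t\,\varepsilon(t)\le\varphi(t)$. By (6), four selling steps reduce $t$ to at most $t^{(4/5)^4}<\sqrt t$. Each profile therefore serves as $c^*$ in at most four slow steps.

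A fast step has $t'\le\bar t:=a\sqrt t\ln^2t$. The function
$$
w(t)=\frac{t}{(16a)^2\ln^4t}
$$
is increasing for $t\ge64$. Since $\ln\bar t\ge\frac12\ln t$, we have $w(\bar t)\le\sqrt{w(t)}$. By (5), the $r$-th fast step thus starts with $1\le\ln w(t)\le2^{1-r}\ln T$. This gives $r\le\log_2\ln T+1$. $\square$

Let $\boldsymbol\Gamma(t)$ be the vector of type counts in the last $t$ periods, and let $F_t=F(\mathbf b_t,\boldsymbol\Gamma(t))$. Then $\mathrm{SW}^{\mathrm{FB}}\le F_T$. Define
$$
\Xi_0=\max_{t\le T}\frac{\|\boldsymbol\Gamma(t)-t\mathbf p\|_1}{\varphi(t)}.
$$

**Lemma 2 (Concentration).** *For an absolute constant $C_0$ and all $z\ge1$, we have $\mathbb P(\Xi_0>z)\le C_02^ne^{-z^2}$. Moreover, there is a random variable $\Xi\ge\max\{1,\Xi_0\}$ such that, at all times,*
$$
\|\hat{\mathbf D}_c-\mathbf D_c(\mathbf p)\|_1\le\Xi\,\varepsilon(k_c)\quad\text{for all }c,\tag{7}
$$
*and $\mathbb P(\Xi>9dz)\le C_0(N+1)2^ne^{-z^2}$ for all $z\ge1$.*

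*Proof of Lemma 2.* Let $\mathbf G_k$ count the types in $k$ independent draws. Hoeffding's inequality and a union bound over sign vectors give
$$
\mathbb P\big(\|\mathbf G_k-k\mathbf p\|_1>z\varphi(k)\big)\le2^ne^{-z^2\ln^2(k+8)/2}\le2^ne^{-z^2}e^{1-\ln^2(k+8)/2}.
$$
The last factor is summable in $k$, which proves the first claim.

Whether a period yields a sample of $c$ is determined before its buyer arrives. The types behind the successive samples of $c$, extended by fresh draws, therefore form an i.i.d. sequence with law $\mathbf p$. Let $\Xi_c=\sup_k\|\mathbf G_k-k\mathbf p\|_1/\varphi(k)$ for this sequence. It obeys the same tail bound.

For $k_c=k\ge1$, the left side of (7) is at most $d\,\Xi_c\varphi(k)/k\le9d\,\Xi_c\varepsilon(k)$. For $k_c=0$ it is at most $d\le2d\,\varepsilon(0)$. Take $\Xi=9d\max\{1,\Xi_0,\max_c\Xi_c\}$. $\square$

The next lemma explains why learning can be cheap. A plan can be trusted as soon as demand is known *at the prices the plan uses*, even if $\mathbf q$ is far from $\mathbf p$. Put $\Lambda=2(\kappa+m+1)/p_{\min}$.

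**Lemma 3 (Lossless schedules).** *Let $\mathbf q$ have positive entries, let $\boldsymbol\tau$ be an optimal vertex for $(\mathbf b_t,t,\mathbf q)$, and set*
$$
E=\sum_c\tau_c\|\mathbf D_c(\mathbf q)-\mathbf D_c(\mathbf p)\|_1,\qquad\Theta=\Lambda\big(E+\Xi_0\varphi(t)\big).
$$
*Let $0\le\ell_c\le\tau_c$ be integers such that $\tau_c-\ell_c>\Theta$ whenever $\ell_c>0$. Suppose that, from period $t$ on, each $c$ is posted for one block of $\ell_c$ periods, and let $t'=t-\sum_c\ell_c$. Then:*

*(a) the welfare collected in $(t',t]$ equals $F_t-F_{t'}$;*

*(b) every $c$ with $\tau_c-\ell_c>\Theta$ is consistent with every clearing price of $F(\mathbf b_{t'},t'\mathbf p)$.*

*Proof of Lemma 3.* Define
$$
x_{jS}=p_j\sum_{c:c_j=S}\tau_c,\qquad\mathbf b^*=\mathbf b_t+\sum_c\tau_c\big(\mathbf D_c(\mathbf p)-\mathbf D_c(\mathbf q)\big).
$$
Then $\mathbf x$ is feasible for $F(\mathbf b^*,t\mathbf p)$, and its resource slack equals the slack of $\boldsymbol\tau$ in (4). By Lemma 1, $\mathbf x$ satisfies complementary slackness with a clearing price of $F(\mathbf b_t,t\mathbf q)$. So $\mathbf x$ is optimal for $F(\mathbf b^*,t\mathbf p)$. Also $\|\mathbf b^*-\mathbf b_t\|_1\le E$.

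Let $y_{jS}$ count the type-$j$ buyers who arrive in a block whose profile has $c_j=S$. There are at most $m+1$ blocks. The type counts of each block are a difference of two values of $\boldsymbol\Gamma$. Hence
$$
y_{jS}\le p_j\sum_{c:c_j=S}\ell_c+2(m+1)\Xi_0\varphi(t).
$$

Let $\mathbf g=\boldsymbol\Gamma(t)-\boldsymbol\Gamma(t')$. Let $\mathbf u'$ be either $\boldsymbol\Gamma(t')$ or $t'\mathbf p$. In both cases $\|\mathbf g+\mathbf u'-t\mathbf p\|_1\le2\Xi_0\varphi(t)$. By (3), some optimizer $\mathbf x'$ of $F(\mathbf b_t,\mathbf g+\mathbf u')$ satisfies $\|\mathbf x'-\mathbf x\|_\infty\le\kappa(E+2\Xi_0\varphi(t))$. For every $c$ with $\tau_c-\ell_c>\Theta$ and every $j$, we obtain
$$
x'_{jc_j}-y_{jc_j}\ge p_{\min}(\tau_c-\ell_c)-2(\kappa+m+1)\big(E+\Xi_0\varphi(t)\big)>0.\tag{8}
$$
All other entries of $\mathbf y$ are zero, so $\mathbf y\le\mathbf x'$. In particular, $\mathbf y$ fits within $\mathbf b_t$. Every buyer in the window therefore finds her profile bundle available and buys it.

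Now $\mathbf x'-\mathbf y$ is feasible for $F(\mathbf b_{t'},\mathbf u')$. It is optimal, because adding $\mathbf y$ to a better solution would improve on $\mathbf x'$. Taking $\mathbf u'=\boldsymbol\Gamma(t')$ proves (a). Taking $\mathbf u'=t'\mathbf p$ and applying complementary slackness to the positive entries in (8) proves (b). $\square$

We next show that the incumbent saves one change per selling step.

**Lemma 4 (Reusing the incumbent).** *If the schedules of two consecutive selling steps both satisfy the hypothesis of Lemma 3, then the second schedule needs at most $m$ price changes.*

*Proof of Lemma 4.* Let the second step start at $t$ with estimate $\mathbf q$, plan $\boldsymbol\tau$, and incumbent $c^0$. Suppose it needs $m+1$ changes. Then it posts $m+1$ profiles other than $c^0$, and these make up the whole support of $\boldsymbol\tau$.

Let $\boldsymbol\lambda$ be a clearing price of $F(\mathbf b_t,t\mathbf p)$. By Lemma 3(b) for the first step, $c^0$ is consistent with $\boldsymbol\lambda$. Each profile in the support has $\tau_c>\Theta$. So Lemma 3(b) at time $t$, with all durations zero, shows that these profiles are also consistent with $\boldsymbol\lambda$.

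Since $\boldsymbol\tau$ is a vertex with $m+1$ positive entries, all resource constraints are tight, and the vectors $(\mathbf D_c(\mathbf q),1)$ in its support form a basis of $\mathbb R^{m+1}$. Write
$$
(\mathbf D_{c^0}(\mathbf q),1)=\sum_c\theta_c\,(\mathbf D_c(\mathbf q),1)
$$
in this basis. For small $h>0$, give time $h$ to $c^0$ and time $\tau_c-h\theta_c$ to each $c$ in the support. This plan exhausts every resource and uses only profiles consistent with $\boldsymbol\lambda$. Its value is therefore the objective of (2) at $\boldsymbol\lambda$ with $\mathbf u=t\mathbf q$, so it is optimal. Hence some optimal vertex gives $c^0$ positive time, contradicting the choice of $\boldsymbol\tau$. $\square$

**Proposition 2 (Pathwise regret).** *Let $M=(2m+3)\Lambda$ and $t_*=\max\{t_0,e^{M\Xi}\}$. On every sample path,*
$$
\mathrm{SW}^{\mathrm{FB}}-\mathrm{SW}\le v_{\max}t_*+(d+1)v_{\max}N\big((4M\Xi)^4+e^{4M\Xi}+1\big).
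$$

*Proof of Proposition 2.* Consider a step that starts at $t>t_*$. Then $t\ge p_{\min}^{-2}$, so $\mathbf p$ is a candidate in the estimation problem. By (7) and the choice of $\mathbf q$,
$$
\|\mathbf D_c(\mathbf q)-\mathbf D_c(\mathbf p)\|_1\le2\Xi\,\varepsilon(k_c)\quad\text{for all }c.
$$
Thus $E\le2(m+1)\Xi R$ and $\Theta\le M\Xi R$.

*Selling steps.* Each scheduled profile has $\tau_c-\ell_c\ge R\ln t>\Theta$, so Lemma 3 applies. By Lemma 4, the mechanism does not halt while $t>t_*$.

*Learning steps with $k_{c^*}\ge(4M\Xi)^4$.* Since $\varepsilon(k)\le2k^{-1/4}$, we have
$$
\Theta\le M\Xi\,\tau_{c^*}\varepsilon(k_{c^*})\le\tau_{c^*}/2.
$$
Also $\tau_{c^*}>\varphi(t)\ge2\lceil\sqrt t\,\rceil$, so the block is shorter than $\tau_{c^*}/2$. Lemma 3 applies again.

*Other learning steps.* Fix $c$ and consider its learning steps that start with $k_c<(4M\Xi)^4$. By Proposition 1, all but the last yield a sample in every period, so their total length is below $(4M\Xi)^4$. The last has length at most $e^{4M\Xi}+1$.

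In any single period,
$$
F_t-F_{t-1}-v_{j_t}(S_t)\le(d+1)v_{\max}.
$$
Indeed, removing one unit of type-$j_t$ demand lowers (1) by at most $v_{\max}$. Removing $S_t$ from the inventory lowers it by at most $d\,v_{\max}$, since (2) always has a minimizer with all coordinates at most $v_{\max}$. (Lowering a larger coordinate to $v_{\max}$ changes no type's maximum utility.)

Now telescope $F_t$ over the steps that start after time $t_*$, that is, with $t>t_*$. By Lemma 3(a), only the third kind of step contributes a loss. At the end of these steps at most $t_*$ periods remain, so the remaining fluid value is at most $v_{\max}t_*$. Realized welfare is nonnegative in every period, and the bound follows. $\square$

*Proof of Theorem 1.* A learning step makes at most one change, and a selling step at most $m+1$. A selling step makes at most $m$ changes if it is the first step, or, by the halting rule, if it follows another selling step. The total is therefore at most $m$ times the number of selling steps plus twice the number of learning steps. Proposition 1 gives (a).

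For (b), take expectations in Proposition 2. By Lemma 2, $\Xi$ has a Gaussian tail whose parameters do not involve $T$ or $\mathbf b$. Hence $\mathbb E\,e^{4M\Xi}$ is bounded uniformly in both. $\square$

## 4 Lower Bounds

We use the following matching market. There are $m$ items and $m+2$ types.

- The *high type* $i\in[m]$ values item $i$ at $2$ and every other item at $0$.
- The *flexible type* $f$ values every item at $1$.
- The *idle type* $0$ values every item at $0$.

Buyers break ties in favor of buying nothing, and then in favor of the lowest index. So nobody buys an item she values at $0$. A flexible buyer takes *option* $i\in[m]$ if she buys item $i$, and option $0$ if she buys nothing. While all items are in stock, her option is determined by the price vector.

Each item has inventory $b_i=\lfloor T/(m+1)\rfloor$. Let $\mathbf p^*$ give every type probability $\rho=1/(m+2)$. For $i\in\{0,\dots,m\}$, let $\mathbf p^i$ be obtained from $\mathbf p^*$ by moving mass $3\rho/4$ from type $f$ to type $i$.

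**Theorem 2 (Necessary price changes).** *Fix $m\ge1$ and $B\ge0$. There is a constant $C=C(m,B)$ such that the following holds in this market for every $T$ and every posted-price mechanism.*

*(a) If the mechanism has regret at most $B$ under $\mathbf p^*$, then under $\mathbf p^*$ it makes at least $m\log_2\ln T-C$ price changes in expectation. This holds even if it is designed for $\mathbf p^*$.*

*(b) If the same mechanism also has regret at most $B$ under each of $\mathbf p^0,\dots,\mathbf p^m$, then under $\mathbf p^*$ it makes at least $m\log_2\ln T+\log^*T-C$ price changes in expectation.*

In this section, implied constants depend on $m$ and $B$, and we may assume that $T$ is large. A change is *inside* a window if both periods involved belong to the window.

Let $H$ be the number of high buyers. Let $L$ be the number of unserved high buyers plus the number of unsold units. Then
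$$
\mathrm{SW}=\sum_ib_i+H-L.
$$
Under $\mathbf p^*$, with probability $1-e^{-\Omega(T)}$, at most $b_i$ buyers of each high type $i$ arrive, and at least $\sum_ib_i$ buyers are not idle. On that event $\mathrm{SW}^{\mathrm{FB}}=\sum_ib_i+H$. Therefore
$$
\mathbb E\,L\le B+1.\tag{9}
$$

**Lemma 5 (Late windows).** *Assume the hypothesis of (a). Let $t\le T$ exceed a threshold depending only on $m$, and let $t'=\lfloor\sqrt t\rfloor$. Under $\mathbf p^*$, the probability of fewer than $m$ changes inside $(t',t]$ is $O(t^{-\rho/384})$.*

*Proof of Lemma 5.* For $i\in\{0,\dots,m\}$, let $Z_i(t',t)$ be the number of type-$i$ arrivals in $(t',t]$, minus $\rho(t-t')$. Define the margins
$$
X_i=b_{i,t}-\rho t\quad(i\in[m]),\qquad X_0=(1-\rho)t-\sum_{i\in[m]}b_{i,t}.
$$
We use three pathwise facts.

1. *We have $L\ge Z_i(0,t)-X_i$ for every $i$.* For $i\ge1$, the right side is the remaining type-$i$ demand minus the stock of item $i$. For $i=0$, it is the total stock minus the number of remaining non-idle buyers.

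2. *If no flexible buyer in $(t',t]$ takes option $i$, then $L\ge X_i-Z_i(t',t)-t'$.* For $i\ge1$, we have $b_{i,t'}\ge X_i-Z_i(t',t)$, and at most $t'$ of these units can still be sold. For $i=0$, every flexible buyer is served. So at least $(1-\rho)(t-t')-Z_0(t',t)-L$ units are sold in the window, and this is at most the total stock at time $t$.

3. *If item $i$ is out of stock in some period of $(t',t]$, then $L\ge\rho t'+Z_i(0,t')$.* All type-$i$ buyers in the last $t'$ periods go unserved.

Set $z=\sqrt{(\rho/192)\ln t}$. For large $t$ we have $4\le z\le\sqrt t/8$. Consider the events
$$
\begin{aligned}
A_1&=\{\min\nolimits_iX_i<z\sqrt t\},&A_2&=\{\max\nolimits_iZ_i(t',t)>z\sqrt t/2\},\\
A_3&=\{\min\nolimits_{i\ge1}Z_i(0,t')<-\rho t'/2\},&A_4&=\{L\ge\rho t'/2\}.
\end{aligned}
$$
Suppose none of them occurs. By fact 3, all items are in stock throughout the window. With fewer than $m$ changes inside it, at most $m$ of the $m+1$ options would be taken. Fact 2 would then give $L\ge z\sqrt t/2-t'\ge t'$, a contradiction. So it suffices to bound the four probabilities.

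Hoeffding's inequality gives $\mathbb P(A_2)\le(m+1)t^{-\rho/384}$ and $\mathbb P(A_3)\le me^{-\rho^2t'/2}$. Markov's inequality and (9) give $\mathbb P(A_4)=O(t^{-1/2})$.

For $A_1$, we use the standard consequence of Stirling's formula that, for $0<k<t$,
$$
\mathbb P\big(\mathrm{Bin}(t,\rho)=k\big)\ge\frac{1}{\sqrt{2t}}\exp\Big(-\frac{(k-\rho t)^2}{t\rho(1-\rho)}\Big).
$$
There are at least $\sqrt t$ integers $k$ with $2z\sqrt t\le k-\rho t\le4z\sqrt t$, and all are below $t$. Summing over them and using $\rho\le1/3$,
$$
\mathbb E\big(Z_i(0,t)-z\sqrt t\big)_+\ge\sqrt{t/2}\;e^{-24z^2/\rho}=t^{3/8}/\sqrt2.
$$
The margins are determined before the last $t$ arrivals. Fact 1 therefore gives $\mathbb E\,L\ge\mathbb P(A_1)\,t^{3/8}/\sqrt2$, so $\mathbb P(A_1)=O(t^{-3/8})$. $\square$

For the second term, we count buyers from the start of the horizon.

**Lemma 6 (Early windows).** *Assume the hypothesis of (b). Let $k\ge1$ and $k'=k+8^k\le\sqrt T$. Under $\mathbf p^*$, the probability that buyers $k+1,\dots,k'$ all face the same price vector is $O(2^{-k})$.*

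*Proof of Lemma 6.* No item runs out among the first $\sqrt T$ buyers. Let $G_i$ be the event that buyers $k+1,\dots,k'$ face one price vector, at which a flexible buyer takes option $i$. At such a price, types $f$ and $i$ make the same choice. The bundle sold thus has the same law under $\mathbf p^*$ and $\mathbf p^i$.

Fix the mechanism's internal randomness, so that $G_i$ is a set of sales sequences. The probability of each sequence is a product over periods. The ratio of the factors under $\mathbf p^*$ and $\mathbf p^i$ is at most $4$ for the first $k$ buyers, and equals $1$ for the next $8^k$. Hence
$$
\mathbb P_{\mathbf p^*}(G_i)\le4^k\,\mathbb P_{\mathbf p^i}(G_i).\tag{10}
$$

Let $Y_i$ count the flexible buyers who take option $i$. We claim that $\mathrm{SW}^{\mathrm{FB}}-\mathrm{SW}\ge Y_i$ with probability $1-e^{-\Omega(T)}$ under $\mathbf p^i$.

- For $i\ge1$, we have $7\rho/4>1/(m+1)$. So with this probability at least $b_i$ buyers of type $i$ arrive. Each unit of item $i$ sold to a flexible buyer can then be reassigned to an unserved high buyer, for a gain of $1$.
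- For $i=0$, we have $\rho<1/(m+1)$ and $(m+\frac14)\rho<m/(m+1)$. So with this probability the first-best serves every non-idle buyer. Each flexible buyer who buys nothing then costs $1$.

Since $\mathrm{SW}^{\mathrm{FB}}\ge\mathrm{SW}$ always, it follows that $\mathbb E_{\mathbf p^i}Y_i\le B+1$.

On the other hand, each price is chosen independently of the current buyer's type. Hence $\mathbb E_{\mathbf p^i}Y_i\ge8^k(\rho/4)\,\mathbb P_{\mathbf p^i}(G_i)$. Combining this with (10) gives $\mathbb P_{\mathbf p^*}(G_i)=O(2^{-k})$. Summing over $i$ completes the proof. $\square$

*Proof of Theorem 2.* Let $s_r=\lfloor(T/2)^{2^{-r}}\rfloor$, so that $s_{r+1}=\lfloor\sqrt{s_r}\rfloor$. Lemma 5 applies to $\log_2\ln T-O(1)$ of the disjoint windows $(s_{r+1},s_r]$. Their failure probabilities sum to $O(1)$. This proves (a), using only changes in the second half of the horizon.

For (b), let $k_0=1$ and $k_{r+1}=k_r+8^{k_r}$. Then $6k_{r+1}\le\exp(6k_r)$, so $k_{r+1}\le\sqrt T$ holds for at least $\log^*T-O(1)$ values of $r$. By Lemma 6, each of these windows contains a change, except with probabilities that sum to $O(1)$. They lie in the first half of the horizon, so their changes add to those counted in (a). $\square$

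## 5 Extensions and Final Remarks

**Known demand.** In the setting of Kerimov and Qian, the planner knows $\mathbf p$. She can then drop the learning steps, and the regret bound becomes polynomial.

**Proposition 3.** *Suppose $\mathbf p$ is known, and let $\bar a=6(m+1)(\kappa+m+1)\sqrt n/p_{\min}$. For arbitrary valuations, some posted-price mechanism makes at most $m(\log_2\ln T+1)$ changes on every path and has regret $O(v_{\max}\bar a^2\ln^4\bar a)$. The implied constant is absolute.*

*Proof of Proposition 3.* Run Mechanism 1 with $\mathbf q=\mathbf p$, with selling steps only, and with $s=\Lambda\sqrt n\,\varphi(t)\ln t$. Let $t_0$ be the least integer with $t_0\ge64$ and $t_0/\ln^4t_0\ge e(16\bar a)^2$. Then $t_0=O(\bar a^2\ln^4\bar a)$.

Every step has $t'\le\bar a\sqrt t\ln^2t<t$. The count of fast steps in Proposition 1, with $\bar a$ in place of $a$, gives at most $\log_2\ln T+1$ steps. By the halting rule, each makes at most $m$ changes.

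Here $E=0$, so $s>\Theta$ whenever $\ln t>\Xi_0/\sqrt n$. By Lemmas 3 and 4, such steps lose nothing and do not halt. Regret is thus at most $v_{\max}\big(t_0+\mathbb E\,e^{\Xi_0/\sqrt n}\big)$. Lemma 2 gives $\mathbb P(\Xi_0>z\sqrt n)\le2C_0e^{-z^2}$ for $z\ge1$, so the expectation is bounded by an absolute constant. $\square$

Together with Theorem 2(a), this determines the worst-case number of changes under known demand up to an additive constant.

**Single-minded buyers.** Theorem 2 uses a buyer with $m+1$ options. The leading coefficient is also needed in online packing, the setting of the original theorem.

**Proposition 4.** *For every $m\ge1$ and $\delta\in(0,1)$, there is an online packing market with $m$ resources, inventory proportional to $T$ up to rounding, and ties broken toward not buying, with the following property. Even if $\mathbf p$ is known, every posted-price mechanism with regret at most $B$ makes at least $(1-\delta)m\log_2\ln T-C$ changes in expectation, where $C=C(m,\delta,B)$.*

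*Proof of Proposition 4.* For each resource there are two types who want one unit of it. The high type has value $2$ and probability $\rho=1/(4m)$. The low type has value $1$ and probability $\eta\le\rho$. The remaining buyers value resource $1$ at $0$ and never buy. Let $b_i=\lfloor(\rho+\eta/2)T\rfloor$. Define $L$ as in Section 4. The same argument gives (9) for large $T$.

Fix $\theta\in(0,1)$ and a window $(t',t]$ with $t'=\lfloor\theta\sqrt t\rfloor$ and $t$ large. We introduce the following vectors.

- $\mathbf x_s\in\{0,1\}^m$ marks the resources priced below $1$ in period $s$.
- $\mathbf H$ counts the high arrivals in the window, by resource, and $\mathbf U$ counts those left unserved.
- $\eta\sum_s\mathbf x_s+\mathbf V$ counts the low arrivals in the window whose resource is priced below $1$.

The vector $\mathbf V$ is a sum of martingale differences, with $\mathbb E\|\mathbf V\|_2^2\le m\eta t$.

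Except with probability $m\eta/\theta^2+O(t^{-1/2})$, three things hold: $\|\mathbf V\|_2\le\theta\sqrt t$; $L<\rho t'/2$; and every high type arrives at least $\rho t'/2$ times in the last $t'$ periods. In that case no resource is out of stock in the window, so
$$
\mathbf b_{t'}=\mathbf b_t-\mathbf H+\mathbf U-\eta\sum_s\mathbf x_s-\mathbf V.
$$
Since $\|\mathbf U\|_1+\|\mathbf b_{t'}\|_1\le L+t'$, we obtain
$$
\Big\|\mathbf H+\eta\sum_s\mathbf x_s-\mathbf b_t\Big\|_2\le3\theta\sqrt t.\tag{11}
$$

For each $m$-tuple of points in $\{0,1\}^m$, fix an affine hyperplane containing them. This gives at most $2^{m^2}$ hyperplanes. If there are fewer than $m$ changes inside the window, all the $\mathbf x_s$ lie on one of them, say with unit normal $\boldsymbol\nu$. By (11), $\boldsymbol\nu^\top\mathbf H$ then lies in an interval of length $6\theta\sqrt t$ that depends only on the hyperplane and $\mathbf b_t$.

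For a fixed hyperplane, $\boldsymbol\nu^\top\mathbf H$ is independent of $\mathbf b_t$. It is a sum of $t-t'$ bounded i.i.d. variables, each with variance at least $\rho-m\rho^2=3\rho/4$. By the Berry–Esseen theorem and a union bound, the probability of fewer than $m$ changes is at most
$$
C_m\theta+m\eta/\theta^2+O(t^{-1/2}),
$$
where $C_m$ depends only on $m$. Choose $\theta$, and then $\eta$, so that the first two terms sum to at most $\delta$.

Iterating $t\mapsto\lfloor\theta\sqrt t\rfloor$ from $T$ gives $\log_2\ln T-O(1)$ disjoint windows with $t$ large. Their $O(t^{-1/2})$ terms have a bounded sum, and the claim follows. $\square$

**Future work.** Our upper and lower bounds differ in the coefficient of $\log^*T$, which is $2N$ in one and $1$ in the other. We do not know whether the count in Theorem 1 can be kept with regret polynomial in $1/p_{\min}$ when no bound on $p_{\min}$ is given. It is also open how many changes are needed when the valuations must be learned as well.
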